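\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}{Setting}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pieces}{\operatorname{Pieces}}
\newcommand{\Samples}{\operatorname{Samples}}
\newcommand{\Bits}{\operatorname{Bits}}

\title{Optimal Reconstruction of Convex Lipschitz Functionals\\ on $L^p$ Spaces and Superreflexive Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

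\begin{abstract}
Risk measures and super-hedging prices are convex functionals on function spaces which are usually not Hilbert spaces. We ask how many evaluations, affine pieces and bits are needed to reconstruct an $L$-Lipschitz convex functional to uniform accuracy $\varepsilon$ on a compact convex subset $C$ of such a space.

We answer this for $L^p$, $1<p<\infty$, and for every subspace of a superreflexive Banach lattice. All three quantities equal the square root of the covering number of $C$ at a radius proportional to $\varepsilon/L$. The constants depend only on the space, and nothing further is assumed about $C$. The optimum is attained by an adaptively sampled max-affine formula which preserves convexity, the Lipschitz constant, and the axioms of a convex risk measure. The proof also shows that a compact operator into such a space and its adjoint have equivalent entropy numbers at the same index. By contrast, the law fails in $L^\infty$ and in a separable reflexive lattice.
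\end{abstract}

\section{Introduction}
A convex functional is often accessible only through costly evaluations, and one wishes to replace it by a small model with the same structure. A typical example is a convex risk measure on $L^p(\mathbb P)$, cf.~\cite{KR}, to be replaced by a worst case over finitely many penalized scenarios. On Hilbert spaces, Kratsios~\cite{Kr} gives a convex and Lipschitz reconstruction formula. It samples a full net of the domain and uses $\mathcal O(1/\varepsilon)^d$ affine pieces, where $d$ is the dimension of an approximating subspace. That paper proves no lower bounds. It proposes an extension to separable, probably reflexive, Banach spaces, with $L^p$ as the target.

In a fixed dimension $d$, the optimal number of pieces and of bits has order $\varepsilon^{-d/2}$, cf.~\cite{Du,BI,Br,GS,BGS}. Adaptive sampling attains this order on an interval~\cite{Ro}; see~\cite{BCD} for recovery from samples in several variables. The closest shape-sensitive result is the polytope approximation theorem of Arya and Mount~\cite{AM}. It is Euclidean, it is expressed through volume, and its constants depend on the dimension. A compact subset of $L^p$ has, in general, neither a finite dimension nor a volume. This leaves four questions.
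\begin{enumerate}[(i)]
\item \textbf{Samples:} how many evaluations determine the functional to accuracy $\varepsilon$?
\item \textbf{Size:} how many affine pieces does a structure-preserving reconstruction need?
\item \textbf{Memory:} how many bits does a model of any kind need?
\item \textbf{Scope:} is reflexivity enough for these answers to be determined by covering numbers?
\end{enumerate}

\subsection*{Contributions.}
Theorem~\ref{thm:law} answers (i)--(iii) by one \textbf{two-sided law}, valid for every compact convex subset of a superreflexive Banach lattice. Theorem~\ref{thm:formula} shows that the \textbf{formula} of~\cite{Kr} attains it, once its nodes and slopes are chosen adaptively.

Theorem~\ref{thm:duality} proves Pietsch's \textbf{duality of entropy} in these spaces with exponent one. Artstein, Milman and Szarek~\cite{AMS} obtained any exponent above $2$ for Hilbert spaces. With Tomczak-Jaegermann~\cite{AMST}, they obtained a space-dependent exponent for $K$-convex spaces, which include $L^p$. Theorem~\ref{thm:failure} uses the recent counterexample~\cite{OA} to show that \textbf{reflexivity does not suffice} for our law.

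The main new ingredient is Theorem~\ref{thm:core}: up to an error of the order of the local entropy, a compact convex set in such a lattice is described by a single finite-dimensional quotient. Outside Hilbert space there is no ambient Gaussian measure with which to look for this quotient. We show by an information inequality that slow growth of entropy forces many separated points close to one order interval, and we find the quotient inside that interval.

\subsection*{Organization of Paper.}
Section~\ref{s:prelim} fixes the notation and the complexity measures. Section~\ref{s:main} states the results and gives examples. Section~\ref{s:conclusion} records what remains open, and Section~\ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:prelim}
\subsection{Notation}
\begin{itemize}[itemsep=1pt]
\item $X$ is a real Banach space. $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$.
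\item $N_r(E)$ is the least number of closed balls of radius $r$, centred in $E$, which cover $E$.
\item A set is $r$-separated if its mutual distances exceed $r$. $\Pk_r(E)$ is the largest size of an $r$-separated subset of $E$, so $N_r\le\Pk_r\le N_{r/2}$.
\item $N(U,W)$ is the least number of translates of $W$ covering $U$, and $U^\circ$ is the polar of $U$.
\item In $\R^n$, $B_2^n$ is the Euclidean ball, $|x|$ is the Euclidean norm and $|U|$ is volume. In a lattice, $|x|$ is the modulus of $x$.
\item $w(U)\eqdef\E\sup_{x\in U}\langle g,x\rangle$ is the Gaussian width, with $g$ standard Gaussian.
\item $A\ge1$ and $c\in(0,1)$ depend only on $X$ and may change from line to line. Constants with subscripts are fixed.
\end{itemize}

\subsection{Spaces and Complexity Measures}
\begin{definition}[Admissible spaces]
$X$ is \emph{admissible} if it is isomorphic to a closed subspace of a superreflexive Banach lattice.
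\end{definition}
For $1<p,q<\infty$, examples are $L^p$, $L^p(L^q)$, $W^{k,p}(\Omega)$ and the Besov spaces $B^s_{p,q}(\R^d)$. Hilbert spaces are admissible as well.

\begin{definition}[Complexity measures]
Let $C\subseteq X$ be compact and convex, fix $x_0\in C$, and let $\mathcal F$ be the class of convex $L$-Lipschitz maps $\rho:C\to\R$. Errors are measured uniformly on $C$.
\begin{itemize}[itemsep=1pt]
\item $\Samples(\varepsilon)$ is the least number of evaluations from which a deterministic algorithm recovers every $\rho\in\mathcal F$ within $\varepsilon$. Each node in $C$ may depend on the earlier values.
\item $\Pieces(\varepsilon)$ is the least $M$ such that every $\rho\in\mathcal F$ is within $\varepsilon$ of a maximum of $M$ affine functions with slopes in $LB^*$.
\item $\Bits(\varepsilon)$ is the least integer $b$ such that some family of $2^b$ functions approximates within $\varepsilon$ every $\rho\in\mathcal F$ with $\rho(x_0)=0$.
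\end{itemize}
\end{definition}

\section{Main Results}\label{s:main}
\begin{setting}\label{set}
$X$ is admissible, $C\subseteq X$ is compact and convex, $D\eqdef\operatorname{diam}(C)>0$, and $L>0$. The constant $a\ge1$ is sufficiently large and depends only on $X$, and $0<\varepsilon\le LD/a$.
\end{setting}

\begin{theorem}[Complexity of Reconstruction]\label{thm:law}
In Setting~\ref{set},
\[
\sqrt{N_{a\varepsilon/L}(C)}\ \le\ \Samples(\varepsilon),\ \Pieces(\varepsilon),\ \Bits(\varepsilon)\ \le\ \sqrt{N_{\varepsilon/(aL)}(C)} .
\]
For $X=L^p$, the constant $a$ depends only on $p$.
\end{theorem}

Adaptivity is essential here. The functions $L\|\cdot-x\|$ and $L\max\{\|\cdot-x\|,r\}$ agree outside the ball of radius $r$ about $x$. Nodes fixed in advance must therefore form a $2\varepsilon/L$-net of $C$.

One reconstruction attains the optimal numbers of samples and pieces together. It also respects any prior information about the slopes.

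\begin{theorem}[Optimal Structure-Preserving Formula]\label{thm:formula}
In Setting~\ref{set}, let $\Pi\subseteq LB^*$ be given, and let $\rho:C\to\R$ be a supremum of affine functions with slopes in $\Pi$. An algorithm which evaluates $\rho$ at $N$ points, in $\mathcal O(\log(LD/\varepsilon))$ rounds, finds a set $\Xi$ of these points and $p_1,\dots,p_M\in\Pi$ such that
\begin{equation}\label{eq:formula}
f(x)\eqdef\max_{1\le m\le M}\Big\{p_m(x)+\min_{\xi\in\Xi}\big(\rho(\xi)-p_m(\xi)\big)\Big\}
\end{equation}
satisfies $\sup_C|f-\rho|\le\varepsilon$, where $M,N\le\sqrt{N_{\varepsilon/(aL)}(C)}$.
\end{theorem}

Every $\rho\in\mathcal F$ qualifies with $\Pi=LB^*$, since it has a convex $L$-Lipschitz extension to $X$. The map~\eqref{eq:formula} is convex and $L$-Lipschitz on $X$. As in~\cite{Kr}, it is computed by a $\operatorname{ReLU}$-MLP of size $\mathcal O(M)$ from $M$ linear measurements. For an $L$-Lipschitz convex risk measure on $L^p(\mathbb P)$, let $\Pi$ consist of the maps $x\mapsto\E[-Zx]$, where $Z$ is a probability density with $\|Z\|_{p'}\le L$. Then $f$ is itself a convex risk measure, with $M$ scenarios. We count evaluations only and make no claim about running time.

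The formula can be discretized through either $C$ or the dual ball. These two have the same covering numbers, up to a constant change of radius.

\begin{theorem}[Duality of Entropy with Exponent One]\label{thm:duality}
For every admissible $X$ there is $a\ge1$ such that every symmetric compact convex $K\subseteq X$ satisfies
\[
N(B^*,aK^\circ)\le N(K,B)\le N(B^*,a^{-1}K^\circ).
\]
Thus the entropy numbers of every compact operator $T$ into $X$ satisfy $a^{-1}e_n(T)\le e_n(T^*)\le a\,e_n(T)$ for all $n$.
\end{theorem}

Some hypothesis on $X$ is necessary. The next theorem is the only one which relies on the preprint~\cite{OA}.

\begin{theorem}[Failure without Finite Cotype]\label{thm:failure}
Suppose that $X$ contains almost isometric copies of $\ell_\infty^m$ for all $m$, and let $L=1$. For all $a,b\ge1$ there is a compact convex $C\subseteq X$ with $\Pieces(1/a)^b<N_1(C)$. This applies to $L^\infty[0,1]$, to $C[0,1]$, and to the separable reflexive lattice $(\bigoplus_m\ell_\infty^m)_{\ell_2}$.
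\end{theorem}

\subsection{What Does the Law Give? Three Examples}
Let $L=1$ and $1<p<\infty$. On the unit ball of any $d$-dimensional subspace of $L^p$, each complexity lies between $(c/\varepsilon)^{d/2}$ and $(A/\varepsilon)^{d/2}$, with constants independent of $d$.

For $C=\{x\in\ell_p:\sum_i|e^ix_i|^p\le1\}$, a volume comparison gives $\log N_\varepsilon(C)=\frac12\log^2(1/\varepsilon)+\mathcal O(\log(1/\varepsilon))$. Each complexity is therefore $\exp\big(\frac14\log^2(1/\varepsilon)+\mathcal O(\log(1/\varepsilon))\big)$.

If $\log N_\varepsilon(C)\asymp\varepsilon^{-\alpha}$, as for Sobolev balls, each complexity is $\exp(\Theta(\varepsilon^{-\alpha}))$. Convexity then does not remove the curse of dimensionality, for any model stored with finitely many bits.

\section{Conclusion}\label{s:conclusion}
In superreflexive lattices, the covering numbers of the domain determine the cost of reconstructing a convex Lipschitz functional, and a max-affine formula achieves that cost (Theorems~\ref{thm:law} and~\ref{thm:formula}). The same geometry gives entropy duality with exponent one (Theorem~\ref{thm:duality}). The law does not extend to all reflexive lattices (Theorem~\ref{thm:failure}).

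\subsection{Future Work}
We do not know whether the law holds in $L^1$, or in superreflexive spaces which do not embed in a superreflexive lattice. The order structure enters only through Lemma~\ref{lem:key}, so that lemma is all that is missing for the latter spaces. Our lower bounds concern the full class $\mathcal F$, and monotone subclasses may be smaller.

\section{Proofs}\label{s:proofs}
\subsection{Quoted Results and Reductions}
\begin{enumerate}[(T1)]
\item A separable superreflexive Banach lattice is a lattice of measurable functions, and its dual consists of functions acting by integration. It has an equivalent uniformly convex lattice norm for which $X$ and $X^*$ are $q$-concave with constant one, for some $2\le q<\infty$; see \cite[\S\S1.b, 1.d, 1.f]{LT}. That is, $(\sum\|x_i\|^q)^{1/q}\le\|(\sum|x_i|^q)^{1/q}\|$ in both spaces.
\item If $X$ is $K$-convex, in particular if it is superreflexive, every symmetric compact convex $U\subseteq X$ satisfies $N(B^*,AU^\circ)\le N(U,B)^A$ and $N(U,AB)\le N(B^*,U^\circ)^A$; see \cite{AMST}.
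\item Every symmetric convex body $U\subseteq\R^n$ has an \emph{$M$-ellipsoid} $\mathcal E$ (Milman). This means that $N(U,\mathcal E)$, $N(\mathcal E,U)$, $N(U^\circ,\mathcal E^\circ)$ and $N(\mathcal E^\circ,U^\circ)$ are at most $A_0^n$, with $A_0$ absolute. Also $c^n|B_2^n|^2\le|U||U^\circ|\le|B_2^n|^2$ (Bourgain--Milman, Santal\'o). See \cite{Pi}.
\item Every convex body satisfies $|U-U|\le4^n|U|$. If it is symmetric and $P_F$ is the orthogonal projection onto a subspace $F$, then $|U|\le|P_FU|\,|U\cap F^\perp|\le\binom n{\dim F}|U|$ (Brunn, Rogers--Shephard). See \cite{AGM}.
\item For bounded convex $U\subseteq\R^n$ we have $\log N(U,sB_2^n)\le Aw(U)^2/s^2$ (Sudakov) and $(|U|/|B_2^n|)^{1/n}\le2w(U)/\sqrt n$ (Urysohn). Moreover (Steiner, Kubota; see \cite{AGM}),
\[
\frac{|U+sB_2^n|}{|B_2^n|}=\sum_{i=0}^n\binom ni s^{n-i}\operatorname*{Average}_{\dim F=i}\frac{|P_FU|}{|B_2^i|}.
\]
\end{enumerate}

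Theorems~\ref{thm:law}--\ref{thm:duality} involve functionals only through their values on the span of a compact set. An equivalent renorming only changes $a$; note that the slopes in Theorem~\ref{thm:formula} remain in the given set $\Pi$. By Hahn--Banach, we may therefore assume that $X$ is a lattice normed as in (T1). We also take $L=1$. Define
\[
K\eqdef C-C,\qquad h(r)\eqdef\log\Pk_r(C),\qquad k(r)\eqdef\log\Pk_r(K\cap4rB).
\]
We call $k$ the local entropy. Part (c) of the next lemma lets us absorb errors of order $k$ by a constant change of scale. It is a nonsymmetric variant of \cite[Lemma 10]{AMS}.

\begin{lemma}[Entropy increments]\label{lem:inc}
\textup{(a)} $k$ is nonincreasing, and $k(r)\ge\log2$ for $r\le D$.
\textup{(b)} $\Pk_r(E)\le e^{k(r/2)}\Pk_{4r}(E)$ for all $E\subseteq K$.
\textup{(c)} $h(r/128)\ge h(r)+k(r)/2$.
\end{lemma}
\begin{proof}
For (a), shrink a separated set towards $0$, and note that $K$ contains a symmetric segment of length $2D$. For (b), cover $E$ by $\Pk_{4r}(E)$ balls of radius $4r$ centred at points $z\in E$. The map $x\mapsto(x-z)/2$ sends the part of $E$ in such a ball into $K\cap2rB$.

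For (c), put $s=r/128$ and let $Z\subseteq C$ be $r$-separated of size $e^{h(r)}$. Choose $e^{k(r)}$ vectors $u_i-v_i$, with $u_i,v_i\in C$, which have norm at most $r/4$ and are $r/16$-separated. Cover $C$ by $e^{h(s)}$ balls of radius $s$. One ball contains $(v_i+z)/2$ for at least $e^{k(r)+h(r)-h(s)}$ pairs $(i,z)$, and these pairs have distinct $i$. The corresponding points $y_i=(u_i+z)/2\in C$ have mutual distances in $(r/64,r/2]$. Hence the points $(y_i+z')/2$, $z'\in Z$, are $s$-separated, and $h(s)\ge k(r)+2h(r)-h(s)$.
\end{proof}

\subsection{The Finite-Dimensional Core}
The following technical theorem underlies all of our positive results.

\begin{theorem}[Finite-Dimensional Core]\label{thm:core}
Suppose that $D\ge1$, and put $\kappa\eqdef k(1/2)$. There exist $n\ge0$, a bounded linear surjection $P:X\to\R^n$, and $a_1,\dots,a_n\ge0$ such that, with $\Delta\eqdef PB$:
\begin{enumerate}[(a)]
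\item $B_2^n$ is an $M$-ellipsoid of $\Delta$, and $\operatorname{diag}(a_i)B_2^n$ is an $M$-ellipsoid of $PK$ in its span;
\item $I\eqdef\{i:a_i\ge1\}$ has at least $n/2$ elements;
\item $K_1\eqdef K\cap P^{-1}\Delta$ satisfies $\log\Pk_1(K_1)\le A(\kappa+n)$.
\end{enumerate}
\end{theorem}

There are three steps. A Hilbertian set whose entropy grows slowly has a projection which nearly contains a Gaussian vector. A transfer to lattices then shows that, if no quotient has large volume, entropy must grow quickly. Finally, we apply this to the kernel of a quotient of nearly maximal volume.

\subsubsection{Step 1 - Slow Growth Produces a Gaussian}
Estimate~\eqref{eq:hull} below is a weak form of the Milman--Szarek estimate~\cite{MS}, proved by Maurey's sampling argument. For the relation between widths and metric projections of Gaussian vectors, see~\cite{Ch,PZ}.

\begin{lemma}[Gaussian component]\label{lem:gauss}
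Let $\theta\eqdef1/200$. There is an absolute constant $A_1$ with the following property. Let $H\ge1$, $\Gamma\ge2$ and $0<\delta\le\Gamma^{-A_1}$. Let $G$ be a symmetric convex subset of the unit ball of a Hilbert space, with $N_\delta(G)\le e^H$ and $\Pk_{1/\Gamma}(G)\ge e^{H/\Gamma}$.

Then there are a finite-dimensional subspace $F$ spanned by points of $G$, a standard Gaussian $g$ in $F$, a random vector $x=x(g)\in G\cap F$, a number $t>0$, and orthonormal $e_1,\dots,e_d\in F$ such that
\[
d\ge H\Gamma^{-A_1},\qquad t\sqrt d\ge\Gamma^{-A_1},\qquad \E\sum_{i\le d}\langle x-tg,e_i\rangle^2\le\tfrac12\theta^2t^2d,
\]
and $\E[\langle g,e_i\rangle x]=t\lambda_ie_i$ with $\lambda_i\ge1/2$.
\end{lemma}
\begin{proof}
Let $S\subseteq G$ be a symmetric $\delta$-net of size at most $2e^H$. Put $G'=\operatorname{conv}S$ and $F=\operatorname{span}S$. Round each midpoint of two points of $S$ to a nearest point of $S$. Let $\zeta$ be the maximum of $|\langle g,z\rangle|/|z|$ over the nonzero points of $S$ and the nonzero rounding errors. Then $\E\zeta^2\le AH$. We claim that
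\begin{equation}\label{eq:hull}
\langle g,x\rangle\le\zeta\big(|x|+A\sqrt\delta\big)\qquad(x\in G').
\end{equation}
Fix $g$ and use the seminorm $\nu(z)=\max\{\zeta|z|,|\langle g,z\rangle|\}$. Sample $2^l$ independent points of $S$ with mean $x$. Some realization has average $\bar x$ with $\nu(x-\bar x)\le\sqrt2\,\zeta2^{-l/2}$. Average these points along a binary tree, rounding at each node. This yields $s\in S$ with $\nu(\bar x-s)\le l\delta\zeta$. For $l=\lceil2\log_2(1/\delta)\rceil$ we get $\nu(x-s)\le A\zeta\sqrt\delta$. Since $\langle g,s\rangle\le\zeta|s|$, the claim follows.

Let $x_t$ be the metric projection of $tg$ onto $G'$, and set
\[
\mathcal D(t)\eqdef\E\max_{x\in G'}\Big(\frac{2\langle g,x\rangle}t-\frac{|x|^2}{t^2}\Big)=2b_t-c_t,\qquad b_t\eqdef\frac{\E\langle g,x_t\rangle}t,\quad c_t\eqdef\frac{\E|x_t|^2}{t^2}.
\]
The maximizer $x_t$ is unique, so $\mathcal D$ is $C^1$ and $-t\mathcal D'(t)=2(b_t-c_t)$. This is nonnegative because $0\in G'$.

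By Sudakov's inequality, $w(G')\ge w_0\eqdef c\sqrt H\,\Gamma^{-3/2}$. Hence $\mathcal D(t_0)\ge w_0^2$ at $t_0=1/w_0$. By~\eqref{eq:hull}, $\mathcal D(t)\le AH$ whenever $t\ge\sqrt{\delta/H}$. If $\delta\le\Gamma^{-2m}$, then $\log\mathcal D$ therefore varies by at most $A\log\Gamma$ on $[t_0\Gamma^{-m},t_0]$. Take $m$ to be a large absolute constant. The mean value theorem gives a $t$ in this interval with
\begin{equation}\label{eq:flat}
2(b_t-c_t)\le\eta\,\mathcal D(t),\qquad\eta\eqdef\theta^2/6 .
\end{equation}

The Jacobian $J$ of the metric projection at $tg$ is symmetric, with $0\le J\le\mathrm{Id}$. Put $T=\E J$. Gaussian integration by parts and the symmetry of $G'$ give $x_t/t=Tg+y$, where $y$ is orthogonal to all affine functions of $g$. Thus $b_t=\tr T$ and $c_t=\tr T^2+\E|y|^2$. The Hermite expansion of $y$ has no terms of degree less than two, so
\[
2\E|y|^2\le\E\tr(J-T)^2\le\tr(T-T^2)=:\omega .
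\]
Consequently $\omega/2\le b_t-c_t\le\omega$, and~\eqref{eq:flat} gives $\omega\le\eta\mathcal D(t)$.

Let $e_1,\dots,e_d$ be the members of an orthonormal eigenbasis of $T$ with eigenvalues $\lambda_i\ge1/2$. The other eigenvalues sum to at most $2\omega$. Hence
\[
d\ge b_t-2\omega\ge\mathcal D(t)-3\omega\ge\mathcal D(t)/2\ge w_0^2/2,\qquad t\sqrt d\ge\Gamma^{-m}/2 .
\]
Finally, $\E\sum_{i\le d}\langle x_t/t-g,e_i\rangle^2\le\sum_{i\le d}(1-\lambda_i)^2+\E|y|^2\le\frac32\omega\le3\eta d$. Take $x=x_t$.
\end{proof}

\subsubsection{Step 2 - Small Volumes Force Fast Growth in a Lattice}
The first part of the next proof may be viewed as an entropic analogue of the Kadec--Pe\l czy\'nski alternative~\cite{KP}.

\begin{lemma}[Volume or growth]\label{lem:key}
There are $\beta,\delta_0>0$, depending only on $X$, with the following property. Let $0<\delta\le\delta_0$ and $H\ge1$. Let $W\subseteq B$ be symmetric and convex with $\Pk_\delta(W)\le e^H$, and suppose that
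\begin{equation}\label{eq:smallvol}
|RW|\le\big(\delta(1+H/i)\big)^i|RB|\quad\text{for all $i\ge1$ and all bounded linear }R:X\to\R^i .
\end{equation}
Then $\log\Pk_{1/4}(W)\le\delta^\beta H$.
\end{lemma}
\begin{proof}
Put $j=\log\Pk_{1/4}(W)$ and $\tau=\delta^{-\beta}$, and suppose that $j>H/\tau$. Exponents written $\mathcal O(1)$ depend on $X$ but not on $\beta$. We choose $\beta$ small first. We then choose $\delta_0$ so small that $\tau$ exceeds $\log(1/\delta)$ and all constants which occur. By~\eqref{eq:smallvol} with $i=1$, we have $W\subseteq2\delta HB$. As $j>0$, this gives $H\ge1/(16\delta)$, so $j$ is large.

\smallskip\noindent\emph{Many separated points lie near one order interval.}
Let $S\subseteq W$ be $1/4$-separated of size $e^j$, and let $\pi$ round $W$ to a $\delta$-net in $W$ of size at most $e^H$. Put
\[
l=\lceil q\log_2(1/\delta)\rceil,\qquad m=\lceil16\,lH/j\rceil,\qquad\gamma=4lm\delta,\qquad T=(l+2)m .
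\]
Then $T\le\tau^{\mathcal O(1)}$ and $\gamma\le\delta\tau^{\mathcal O(1)}$. Let $\xi$ be uniform on $S$. Let each of $Z_1,\dots,Z_l$ be a sum of $m-1$ fresh independent copies of $\xi$. Define
\[
Y_r=\pi\big((\xi+Z_r)/m\big),\qquad Y=(Y_1,\dots,Y_l).
\]
Each $Y_r$ has entropy at most $H$ and is a symmetric function of $m$ independent copies of $\xi$. Its mutual information with any one of them is therefore at most $H/m$. The $Y_r$ are conditionally independent given $\xi$, so $\mathrm I(\xi;Y)\le lH/m\le j/16$.

Consider the positive function $u(Y)=2\E|Z_1|+m\sum_r|Y_r|$, which has norm at most $T$. Let $E$ be the random subset of the underlying measure space on which $\min_r|Z_r|>2\E|Z_1|$. Outside $E$, write $\xi=mY_r-Z_r+(\xi+Z_r-mY_r)$ with an index $r$ which minimizes $|Z_r|$ at the point in question. This gives the pointwise inequality
\[
(|\xi|-u(Y))_+\le|\xi|\mathbf 1_E+\sum_r|\xi+Z_r-mY_r| .
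\]
The last sum has norm at most $lm\delta$. The set $E$ is independent of $\xi$. By Markov's inequality it contains a given point with probability at most $2^{-l}$. Hence $q$-concavity gives $\E\|\xi\mathbf 1_E\|\le2^{-l/q}\le\delta$. So, with probability at least $1/2$, the point $\xi$ belongs to
\[
S_Y\eqdef\{x\in S:\|(|x|-u(Y))_+\|\le\gamma\}.
\]
Splitting the conditional entropy of $\xi$ given $Y$ according to this event yields
\[
\tfrac{15}{16}j\le\log2+\tfrac12j+\tfrac12\max_y\log\#S_y .
\]
Fix $y$ with $\#S_y\ge e^{j/2}$, and enlarge $u(y)$ to a function $u$ of norm exactly $T$. Set $W'=(W+\gamma B)\cap[-u,u]$. Truncating the points of $S_y$ at $\pm u$ shows that $\Pk_{1/8}(W')\ge e^{j/2}$. Also $\Pk_{3\gamma}(W')\le e^H$.

\smallskip\noindent\emph{The order interval is nearly Hilbertian.}
Choose $v\ge0$ in $B^*$ with $\int uv=T$. Let $\mu$ be the probability measure with density $uv/T$, and put $Jx=x/u\in L^1(\mu)$. For $|x|\le u$, $q$-concavity gives
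\[
\|x\|^q\le T^q-\big\|u-|x|\big\|^q\le T^q-\Big(T-\int|x|v\Big)^q\le qT^q\|Jx\|_{L^1(\mu)} .
\]
Since $|Jx|\le1$, it follows that
\[
q^{-1}(\|x\|/T)^q\le\|Jx\|_{L^2(\mu)}\le\|x\|^{1/2}\qquad(|x|\le u).
\]
Apply this to half-differences of points of $W'$. The symmetric convex set $G=JW'\subseteq L^2(\mu)$ then has a $3\sqrt\gamma$-net of size at most $e^H$. It also contains at least $e^{j/2}$ points which are $q^{-1}(16T)^{-q}$-separated. If $\beta$ is small, Lemma~\ref{lem:gauss} applies with $\Gamma=\tau^{\mathcal O(1)}$. We obtain $x(g)$, $t$ and $e_1,\dots,e_d$, with $H/d\le\tau^{\mathcal O(1)}$ and $s\eqdef t\sqrt d\ge\tau^{-\mathcal O(1)}$.

The functions $x(g)$ are bounded by $1$. Apply Bessel's inequality at $\mu$-almost every point to the identities $t\lambda_ie_i=\E[\langle g,e_i\rangle x(g)]$. This gives
\begin{equation}\label{eq:square}
\Big(\sum_{i\le d}e_i^2\Big)^{1/2}\le2/t .
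\end{equation}

\smallskip\noindent\emph{A quotient of large volume.}
Define $Q:X\to\R^d$ by $Qx=s^{-1}\big(\int e_i\,Jx\,d\mu\big)_{i\le d}$. Then $Q^*z=(sT)^{-1}v\sum z_ie_i$, where we set $e_i=0$ wherever $uv=0$. By~\eqref{eq:square} and the $q$-concavity of $X^*$,
\[
w(QB)=\E\|Q^*g\|\le\frac A{st}=\frac{A\sqrt d}{s^2}\le\sqrt d\,\tau^{\mathcal O(1)},
\]
where $g$ is now standard Gaussian in $\R^d$. By Lemma~\ref{lem:gauss}, $g/\sqrt d$ lies in $QW+\gamma QB+\theta B_2^d$ with probability at least $1/2$. The density of $g/\sqrt d$ is at most $(d/2\pi)^{d/2}$, and $|B_2^d|\le(2\pi e/d)^{d/2}$. So this set has volume at least $4^{-d}|B_2^d|$. For small $\beta$, Sudakov's inequality gives $N(\gamma QB,\theta B_2^d)\le2^d$. Therefore
\begin{equation}\label{eq:large}
|QW+2\theta B_2^d|\ge8^{-d}|B_2^d| .
\end{equation}

On the other hand, put $\alpha=2\delta(1+H/d)\,w(QB)/\sqrt d\le\delta\tau^{\mathcal O(1)}$. For a subspace $F\subseteq\R^d$ of dimension $i\ge1$, \eqref{eq:smallvol} and Urysohn's inequality give
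\[
\frac{|P_FQW|}{|B_2^i|}\le\Big(\delta(1+H/i)\frac{2w(QB)}{\sqrt i}\Big)^i\le\alpha^i(d/i)^{3i/2}\le2^d\alpha^i .
\]
By the Steiner--Kubota formula, $|QW+2\theta B_2^d|\le2^d(2\theta+\alpha)^d|B_2^d|$. With~\eqref{eq:large} this forces $2\theta+\alpha\ge1/16$, which is false when $\beta$ and $\delta_0$ are small.
\end{proof}

\subsubsection{Step 3 - A Quotient of Nearly Maximal Volume}
\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $A_2=(4A_0^5)^2$. For a bounded linear surjection $P:X\to\R^n$ let
\[
\Phi(P)\eqdef A_2^{-n}\,|P(K+B)|/|PB|,
\]
with $\Phi=1$ when $n=0$. Since $\Phi\le N(K,B)$, we can choose $P$ with $2\Phi(P)\ge\sup\Phi$. A linear change of coordinates in $\R^n$ leaves $\Phi$ unchanged and, by (T3), gives (a). From now on, write
\[
\Lambda\eqdef\operatorname{diag}(\max\{1,a_i\}),\qquad V\eqdef\det\Lambda,
\]
and let $P_I$ be $P$ followed by the coordinate projection onto $\R^I$. By (a),
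\begin{equation}\label{eq:PI}
|P_IK|\ge A_0^{-n}V|B_2^I|,\qquad|P_IB|\le A_0^n|B_2^I|,\qquad|P(K+B)|\le(2A_0^3)^nV|\Delta| .
\end{equation}
For $n\ge1$, the inequality $\Phi(P_I)\le2\Phi(P)$ now gives $A_2^{\,n-\#I}\le(4A_0^5)^n$. This proves (b).

Let $K_0=(K+B)\cap\ker P$. Its Hausdorff distance from $K_1$ is at most $1$. Let $R:X\to\R^i$ be bounded and linear. If $R$ maps $\ker P$ onto $\R^i$, then (T4), applied to the images of $K+B$ and of $B$ under $(P,R)$, gives
\[
2\Phi(P)\ge\Phi((P,R))\ge\Phi(P)\binom{n+i}i^{-1}A_2^{-i}\frac{|RK_0|}{|RB|}.
\]
Otherwise $|RK_0|=0$. In both cases,
\begin{equation}\label{eq:K0}
|RK_0|\le\big(2eA_2(1+n/i)\big)^i|RB| .
\end{equation}

Put $H=\log\Pk_8(K_0)+n+2\kappa$, which is finite, and $\ell(r)=\log\Pk_{r/4}(K_0\cap rB)$. For $r\ge16$, Lemma~\ref{lem:inc}(b) gives $\ell(r)\le\log\Pk_{r/8}(K\cap2rB)\le3\kappa$. For large $r$, \eqref{eq:K0} lets us apply Lemma~\ref{lem:key} to $W=r^{-1}(K_0\cap rB)$ with $\delta=2eA_2/r$. Thus
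\[
\ell(r)\le\min\{3\kappa,\,AHr^{-\beta}\}\qquad(r\ge16).
\]
The argument for Lemma~\ref{lem:inc}(b) also gives $\Pk_r(K_0)\le e^{\ell(2r)}\Pk_{4r}(K_0)$. Summing over scales,
\[
H\le n+2\kappa+\sum_{m\ge0}\ell(16\cdot4^m)\le n+A\kappa\log(2H/\kappa).
\]
Since $A\kappa\log(2H/\kappa)\le H/2+A'\kappa$, we get $H\le A(\kappa+n)$. Finally, $\Pk_1(K_1)\le e^{2\kappa}\Pk_{16}(K_1)\le e^{2\kappa}\Pk_8(K_0)$, which proves (c).
\end{proof}

We record the consequences that we use. A \emph{box} is a translate of $\Lambda B_2^n\times B_2^n$ in $\R^{2n}$.

\begin{lemma}[Consequences of the core]\label{lem:cons}
In the notation of Theorem~\ref{thm:core}:
\begin{enumerate}[(a)]
\item $h(1)\le\log V+A(\kappa+n)$.
\item For every $\lambda>0$ there is $c_\lambda>0$, independent of $C$, with $\log V+\lambda(\kappa+n)\le h(c_\lambda)$.
\item $B^*$ splits into at most $e^{A(\kappa+n)}$ classes, each with a representative $\bar p$, such that every member of the class has the form
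\[
p=\bar p+e+b\circ P,\qquad\sup_K|e|\le A_3,\quad b\in A_3\Delta^\circ .
\]
\item $(PC+\Delta)\times(A_3+2)\Delta^\circ$ is covered by $A^n$ boxes.
\item The set $\Theta\eqdef\Delta^\circ\cap B_2^I$ satisfies $|\Theta|\ge A^{-n}|B_2^I|$, and $b\circ P_I\in B^*$ for $b\in\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:core}(a), $PC$ is covered by $A^nV$ translates of $\Delta/2$. The part of $C$ above one translate has its differences in $K_1$. This proves (a).

For $r\le1$, comparing volumes in $\R^I$ by means of (T4) and~\eqref{eq:PI} gives $h(r)\ge\log V+\frac n2\log(1/r)-An$. Choose $r\le1/2$ so that this is at least $\log V+\lambda n$. Then apply Lemma~\ref{lem:inc}(c) $\lceil2\lambda\rceil$ times. This proves (b).

By (T2) and Theorem~\ref{thm:core}(c), we may choose the classes so that $|p-\bar p|\le A_3$ on $K_1$. On the span of $K$, the functional $p-\bar p$ is then dominated by $A_3\max\{\|x\|_K,\|Px\|_\Delta\}$. Extend it by Hahn--Banach from the graph $\{(x,Px)\}$ to the product space. The second component of the extension is $b$, and $e=p-\bar p-b\circ P$. This proves (c).

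Part (d) follows directly from Theorem~\ref{thm:core}(a). For (e), some translate of $\Delta^\circ$ contains a fraction $A_0^{-n}$ of the volume of $B_2^I$. The half-differences of that part lie in $\Theta$.
\end{proof}

\subsection{Proof of the Upper Bounds (Theorems~\ref{thm:law} and~\ref{thm:formula})}
We use Minty's change of variables~\cite{Mi}, as in Dudley's approximation argument~\cite{Du}. The pairing of a region with its polar in Lemma~\ref{lem:nodes} follows the idea behind the Macbeath region estimates of~\cite{AM}.

\begin{lemma}[Monotone sets are small]\label{lem:mono}
Let $r\le D$. If $(x_i,p_i)\in C\times B^*$ satisfy $(p_i-p_j)(x_i-x_j)>(2A_3+1)r$ for $i\ne j$, then there are at most $e^{h(cr)/2}$ pairs.
\end{lemma}
\begin{proof}
Rescale so that $r=1$. Consider the pairs for which $p_i=\bar p+e_i+b_i\circ P$ lies in one class and $(Px_i,b_i)$ lies in one box. They satisfy $\langle b_i-b_j,Px_i-Px_j\rangle>1$. Hence the points $\Lambda^{-1/2}Px_i+\Lambda^{1/2}b_i$ are $2$-separated. They lie in a translate of $2\Lambda^{1/2}B_2^n$, so there are at most $3^n\sqrt V$ of them. Now use Lemma~\ref{lem:cons}(b)--(d).
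\end{proof}

\begin{lemma}[Nodes in the core]\label{lem:nodes}
Let $D\ge1$ and $E\ge1$. Let $\psi_0:\R^n\to\R$ be convex and $(A_3+1)$-Lipschitz for $\|\cdot\|_\Delta$. There is $U\subseteq PC$, of size at most $(AE)^n\sqrt V$, with the following property. If $\varphi$ is convex, $|\varphi-\psi_0|\le E$ on $\R^n$, and $\varphi-\langle b,\cdot\rangle$ has a global minimizer in $PC$, then some point of $U$ comes within $1$ of the minimum value.
\end{lemma}
\begin{proof}
Assume $n\ge1$. Put $\psi=\psi_0+\operatorname{dist}_\Delta(\cdot,PC)$, and let $\psi^*$ be its Fenchel conjugate. For $b\in\operatorname{dom}\psi^*\subseteq(A_3+2)\Delta^\circ$ define
\[
\sigma(z,b)=1+\psi(z)+\psi^*(b)-\langle b,z\rangle\ge1,\qquad\mathsf d(z,z')=\sup_b\Big|\log\frac{\sigma(z',b)}{\sigma(z,b)}\Big| .
\]
Let $\lambda=1/(2+4E)$, and let $U\subseteq PC$ be a maximal $\lambda/2$-separated set for the pseudometric $\mathsf d$.

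Let $z\in PC$ be the minimizer. Choose $z'\in U$ with $\mathsf d(z,z')\le\lambda/2$, and put $v=(z'-z)/\lambda$. For every $b'\in\operatorname{dom}\psi^*$ we have $|\sigma(z',b')-\sigma(z,b')|\le\lambda\sigma(z,b')$, and hence
\[
\langle b',z\pm v\rangle-\psi^*(b')\le1+\psi(z)\pm\big(\psi(z')-\psi(z)\big)/\lambda .
\]
Taking suprema and adding gives $\psi(z+v)+\psi(z-v)-2\psi(z)\le2$. This second difference is then at most $2$ for $\psi_0$, and at most $2+4E$ for $\varphi-\langle b,\cdot\rangle$. The last function thus exceeds its minimum by at most $2+4E$ at $z+v$. By convexity, it does so by at most $1$ at $z'=z+\lambda v$.

To count $U$, put $\chi=\lambda/8$. For $z\in U$ let $\Sigma_z=\{b:\sigma(z,b)\le2\}$ and $O_z=\chi(\Sigma_z-\Sigma_z)^\circ$. Fix $b_0\in\partial\psi(z)$ and $v\in O_z$. By convexity, $b_0+(b-b_0)/\sigma(z,b)\in\Sigma_z$. So $|\langle b-b_0,v\rangle|\le\chi\sigma(z,b)$ for all $b\in\operatorname{dom}\psi^*$, and
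\begin{equation}\label{eq:breg}
0\le\psi(z+v)-\psi(z)-\langle b_0,v\rangle=\sup_b\big(1-\sigma(z,b)+\langle b-b_0,v\rangle\big)\le\chi .
\end{equation}
It follows that $\sigma(z+v,b)/\sigma(z,b)\in[1-\chi,1+2\chi]$. Thus $\mathsf d(z,z+v)\le2\chi$, and the sets $z+O_z$ are disjoint. Adding~\eqref{eq:breg} for $v$ and $-v$ gives $\operatorname{dist}_\Delta(z+v,PC)\le2\chi$. In particular $O_z$ is bounded, so $\Sigma_z$ has an interior point. By (T3) and (T4), the sets $(z+O_z)\times\Sigma_z$ have volume at least $(c\chi)^n|B_2^n|^2$. They are disjoint subsets of
\[
\mathcal G=\{(z,b):z\in PC+\Delta,\ \sigma(z,b)\le3\}.
\]

Any two points of $\mathcal G$ satisfy $\langle b-b',z-z'\rangle=\sigma(z,b')+\sigma(z',b)-\sigma(z,b)-\sigma(z',b')\ge-4$. Within one box, use the volume-preserving coordinates $(z,\,b+\Lambda^{-1}z)$. The second coordinate lies in a translate of $2B_2^n$. When it is fixed, $\langle\Lambda^{-1}(z-z'),z-z'\rangle\le4$, so the first lies in a translate of $2\Lambda^{1/2}B_2^n$. By Lemma~\ref{lem:cons}(d), $|\mathcal G|\le A^n\sqrt V|B_2^n|^2$, and the bound on $\#U$ follows.
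\end{proof}

Say that $\Xi\subseteq C$ \emph{supports $\rho$ within $\eta$} if $\min_\Xi(\rho-p)\le\min_C(\rho-p)+\eta$ for all $p\in B^*$. If $\rho$ is a supremum of affine functions with slopes in $\Pi\subseteq B^*$, this implies
\begin{equation}\label{eq:sandwich}
\rho\le\sup_{p\in\Pi}\big\{p+\min_\Xi(\rho-p)\big\}\le\rho+\eta\quad\text{on }C .
\end{equation}
Put $A_4=A_3+5$ and $E=2A_4+2$.

\begin{lemma}[One round of sampling]\label{lem:round}
Let $r\le D$ and $\rho_0\in\mathcal F$. There is a set $\Xi\subseteq C$, of size at most $e^{h(cr)/2}$, which supports within $A_4r$ every $\rho\in\mathcal F$ with $|\rho-\rho_0|\le Er$.
\end{lemma}
\begin{proof}
Rescale so that $r=1$. For each representative $\bar p$ and each $\rho\in\mathcal F$ let
\[
\varphi_\rho(z)=\min_{x\in C}\big\{\rho(x)-\bar p(x)+(A_3+1)\|z-Px\|_\Delta\big\}.
\]
This is convex and $(A_3+1)$-Lipschitz, and $|\varphi_\rho-\varphi_{\rho_0}|\le\sup_C|\rho-\rho_0|$. Let $U$ be given by Lemma~\ref{lem:nodes} for $\psi_0=\varphi_{\rho_0}$. For $z\in U$, the set $\{x\in C:\|Px-z\|_\Delta\le1\}$ has its half-differences in $K_1$. It therefore has a $2$-net of size at most $\Pk_1(K_1)$. Let $\Xi$ be the union of these nets over all $\bar p$ and $z$. Then $\#\Xi\le e^{A(\kappa+n)}\sqrt V\le e^{h(c)/2}$.

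Let $p=\bar p+e+b\circ P$. Put $\tilde\rho=\rho-\bar p-b\circ P$, and let $x^*$ minimize $\tilde\rho$ on $C$. Since $b\in A_3\Delta^\circ$,
\[
\varphi_\rho(z)-\langle b,z\rangle\ge\min_{x\in C}\big\{\tilde\rho(x)+\|z-Px\|_\Delta\big\}\ge\tilde\rho(x^*),
\]
with equality throughout at $z=Px^*$. Lemma~\ref{lem:nodes} gives $z\in U$ and $x\in C$ with $\tilde\rho(x)+\|z-Px\|_\Delta\le\tilde\rho(x^*)+1$. Hence $\|z-Px\|_\Delta\le1$, and $x$ minimizes $\rho-p$ up to $1+A_3$. Some point of $\Xi$ is within $2$ of $x$, and $\rho-p$ is $2$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula} and of the upper bounds in Theorem~\ref{thm:law}]
Let $r_0=\varepsilon/A$ with $A$ large, and put $r_s=2^sr_0$. Start at the least $s\ge0$ with $Er_s\ge D$, and with the constant estimate $\rho_0=\rho(x_0)$.

At scale $r=r_s$, evaluate $\rho$ on the set $\Xi$ of Lemma~\ref{lem:round}. Round each $\rho(\xi)$ to the nearest $y_\xi\in\rho_0(\xi)+r\mathbb Z$, and replace $\rho_0$ by $\sup_{p\in B^*}\{p+\min_\Xi(y_\xi-p(\xi))\}$. By~\eqref{eq:sandwich}, the new error is at most $(A_4+1)r=Er/2$. We can therefore pass to scale $r/2$, and we stop after the round at scale $r_0$.

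By Lemma~\ref{lem:inc}(a) and (c), $e^{h(r/128)}\ge\sqrt2\,e^{h(r)}$ for $r\le D$. The sizes of the rounds thus sum geometrically, to at most $Ae^{h(cr_0)/2}$. Each rounded value has at most $2E+3$ possibilities, and these choices together with $\rho(x_0)$ determine the final estimate. So the same bound holds for the number of bits. A further constant change of scale removes the factor $A$.

Let $\Xi$ be the last sample set. Put $\ell_p=p+\min_\Xi(\rho-p)$, $\bar\rho=\sup_{p\in\Pi}\ell_p$ and $\eta=(2A_3+1)r_0$. As long as some $x_j\in C$ has $\bar\rho(x_j)>\max_{i<j}\ell_{p_i}(x_j)+3\eta$, choose $p_j\in\Pi$ with $\ell_{p_j}(x_j)\ge\bar\rho(x_j)-\eta$. For $i<j$,
\[
(p_j-p_i)(x_j-x_i)=(\ell_{p_j}-\ell_{p_i})(x_j)+(\ell_{p_i}-\ell_{p_j})(x_i)>2\eta-\eta .
\]
By Lemma~\ref{lem:mono}, the process stops after at most $e^{h(cr_0)/2}$ steps. By~\eqref{eq:sandwich}, the resulting function~\eqref{eq:formula} lies between $\rho-3\eta$ and $\rho+A_4r_0$. Taking $\Pi=B^*$ bounds $\Pieces(\varepsilon)$.
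\end{proof}

\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:law})}
A \emph{system with margin $r$} is a family $(x_i,p_i,y_i)\in C\times B^*\times\R$ with
\[
y_j\ge y_i+p_i(x_j-x_i)+r\qquad(i\ne j).
\]
Let $S(r)$ be the largest size of such a system. We first find a large system in the core, and then compensate for the error in the local entropy.

\begin{lemma}[A quadratic system]\label{lem:quad}
There is $c_1\in(0,1)$ such that $2\log S(c_1r)\ge h(r)-Ak(r/2)$ for all $r\le D$.
\end{lemma}
\begin{proof}
Rescale so that $r=1$, and work in $\R^I$. By (T4), \eqref{eq:PI} and Theorem~\ref{thm:core}(a), some set $\Omega=P_IC\cap(z_0+\Lambda B_2^I)$ has volume at least $A^{-n}V|B_2^I|$. For $b\in\R^I$ put $F_b(z)=\frac12|\Lambda^{-1/2}(z-z_0)|^2+\langle b,z\rangle$. The volume of $\Omega_b=\{z\in\Omega:\nabla F_b(z)\in\Theta\}$ vanishes unless $|b|\le2$, and its integral over $b$ is $|\Omega||\Theta|$. So $|\Omega_b|\ge A^{-n}V|B_2^I|$ for some $b$.

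Take a maximal family $z_i\in\Omega_b$ with $\frac12|\Lambda^{-1/2}(z_i-z_j)|^2\ge c_1$. By volume, it has at least $A^{-n}\sqrt V\,c_1^{-n/4}$ members. Choose $x_i\in C$ with $P_Ix_i=z_i$, and set $p_i=\nabla F_b(z_i)\circ P_I$ and $y_i=F_b(z_i)$. This is a system with margin $c_1$. For small $c_1$, Lemma~\ref{lem:cons}(a) completes the proof.
\end{proof}

\begin{lemma}[Refining a system]\label{lem:prod}
There is $c_2\in(0,1/6]$ such that, for $0<r\le m/6$,
\[
\log S(c_2r)\ge\log S(m)+k(r)/2-Ak(c_2m).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inc}(c), some ball of radius $r$ about a point $w_0\in C$ contains at least $e^{k(r)/2}$ points $w_\alpha\in C$ which are $r/128$-separated. Let $F=\|\cdot-w_0\|^2/(2r)$, and choose $\phi_\alpha\in\partial F(w_\alpha)\subseteq B^*$. The square of a uniformly convex norm is uniformly convex on bounded sets. So, for some $\vartheta\in(0,1)$ depending only on $X$,
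\[
F(w_{\alpha'})\ge F(w_\alpha)+\phi_\alpha(w_{\alpha'}-w_\alpha)+4\vartheta r\qquad(\alpha\ne\alpha').
\]
By (T2) and Lemma~\ref{lem:inc}(b), $B^*$ splits into at most $e^{Ak(cm)}$ classes whose members differ by at most $m$ on $K\cap(m/\vartheta)B$. Keep the indices $\alpha$ in a most populated class, and let $\phi$ be a member of that class. By Hahn--Banach, as before, $\phi_\alpha-\phi=e_\alpha+e'_\alpha$ with $\sup_K|e_\alpha|\le m$ and $\|e'_\alpha\|\le\vartheta$. Then $\|e_\alpha\|\le3$, and the numbers $t_\alpha=F(w_\alpha)-\phi(w_\alpha)$ satisfy
\[
t_{\alpha'}-t_\alpha-e_\alpha(w_{\alpha'}-w_\alpha)\ge2\vartheta r\qquad(\alpha\ne\alpha').
\]

Given a system $(x_i,p_i,y_i)$ with margin $m$, define
\[
x_{i\alpha}=\frac{x_i+w_\alpha}2,\qquad p_{i\alpha}=\frac{p_i+e_\alpha/3}2,\qquad y_{i\alpha}=\frac{y_i+p_i(w_\alpha-w_0)+t_\alpha/3}4 .
\]
Then $4\big[y_{j\alpha'}-y_{i\alpha}-p_{i\alpha}(x_{j\alpha'}-x_{i\alpha})\big]$ equals
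\[
\big[y_j-y_i-p_i(x_j-x_i)\big]+(p_j-p_i)(w_{\alpha'}-w_0)-\tfrac13e_\alpha(x_j-x_i)+\tfrac13\big[t_{\alpha'}-t_\alpha-e_\alpha(w_{\alpha'}-w_\alpha)\big].
\]
For $i\ne j$ this is at least $m-2r-m/3\ge m/3$. For $i=j$ and $\alpha\ne\alpha'$ it is at least $2\vartheta r/3$. The product family is thus a system with margin $\vartheta r/6$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:law}]
We first show that $S(cr)^2\ge e^{h(r)}$ for $r\le D$. Let $A_5$ be an integer bounding the constants $A$ of Lemmas~\ref{lem:quad} and~\ref{lem:prod}. Put
\[
m=c_1r,\qquad\kappa'=k(c_2m)\ge k(r/2),\qquad l=1+6A_5^2,\qquad r'=128^{-l}c_2m .
\]
If $k(r')\ge3A_5\kappa'$, the two lemmas give $2\log S(c_2r')\ge h(r)+k(r')-3A_5\kappa'\ge h(r)$. Otherwise, Lemmas~\ref{lem:quad} and~\ref{lem:inc}(c) give
\[
2\log S(2c_1r')\ge h(2r')-A_5k(r')\ge h(r)+\tfrac12(l-1)\kappa'-3A_5^2\kappa'=h(r).
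\]
This proves the claim. Four more applications of Lemma~\ref{lem:inc}(c) give $S\eqdef S(5\varepsilon)\ge2\sqrt{N_{a\varepsilon}(C)}$ for large $a$.

Take a system of size $S$ with margin $5\varepsilon$. Put $\ell_i=y_i+p_i(\cdot-x_i)$ and $\rho=\max_i\ell_i\in\mathcal F$.

\emph{Samples.} Suppose an algorithm evaluates $\rho$ fewer than $S$ times. Mark one maximizing index at each node. Deleting an unmarked $\ell_i$ changes no answer, but lowers the value at $x_i$ by at least $5\varepsilon$. The algorithm fails on one of these two functions.

\emph{Pieces.} For $i\ne j$ we have $\rho((x_i+x_j)/2)\le(y_i+y_j)/2-5\varepsilon/2$. An $\varepsilon$-approximation of $\rho$ therefore cannot be affine on $[x_i,x_j]$, so it needs at least $S$ pieces.

\emph{Bits.} For $J\subseteq\{2,\dots,S\}$, let $\rho_J=\max_i(\ell_i-5\varepsilon\mathbf 1_{i\in J})$. Then $\rho_J(x_i)=y_i-5\varepsilon\mathbf 1_{i\in J}$. These $2^{S-1}$ functions remain at mutual distance at least $5\varepsilon/2$ after adding arbitrary constants. Hence $\Bits(\varepsilon)\ge S-1\ge\sqrt{N_{a\varepsilon}(C)}$.
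\end{proof}

\subsection{Proof of Entropy Duality (Theorem~\ref{thm:duality})}
\begin{proof}
By rescaling $K$, it suffices to prove both inequalities with constant changes of radius on both sides. Take $C=K/2$. If $D<1$, then $K\subseteq B$ and $B^*\subseteq K^\circ$, and there is nothing to prove. So assume $D\ge1$.

Theorem~\ref{thm:core}(a) gives $N(\Delta^\circ,(PK)^\circ)\le A^nV$. By Lemma~\ref{lem:cons}(c) and (b),
\[
N(B^*,2A_3K^\circ)\le e^{A(\kappa+n)}V\le e^{h(c)}\le N(K,cB).
\]

Conversely, let $h^*(r)$ be the logarithm of the packing number of $B^*$ at scale $r$, for the seminorm $\sup_K|\cdot|$. Santal\'o's inequality and~\eqref{eq:PI} give $|(P_IK)^\circ|\le A^n|B_2^I|/V$. Packing $\Theta$ by volume, and using Lemma~\ref{lem:cons}(a), we find a small constant $r$ with
\begin{equation}\label{eq:dual}
h^*(r)\ge\log V+\tfrac n2\log(1/r)-An\ge h(1)-A\kappa .
\end{equation}
By (T2) applied to $K\cap2B$, there are at least $e^{c\kappa}$ functionals $p_\alpha\in B^*$, any two of which differ by more than a constant $c_3\in(0,1)$ somewhere on $K\cap2B$. Let $s\le1$, and let $\phi_i\in B^*$ be $s$-separated on $K$. The functionals $p_\alpha/2+c_3\phi_i/16\in B^*$ are then $c_3s/16$-separated on $K$. Hence $h^*(c_3s/16)\ge h^*(s)+c\kappa$. A bounded number of iterations removes the term $A\kappa$ from~\eqref{eq:dual}. We obtain $h^*(c)\ge h(1)\ge\log N(K,2B)$, as required.
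\end{proof}

\subsection{Proof of the Failure Result (Theorem~\ref{thm:failure})}
\begin{proof}
The result of~\cite{OA} provides, for all $a,b\ge1$, symmetric convex bodies $K,T$ in some $\R^n$ with $N(K,T)>M^b$, where $M=N(T^\circ,K^\circ/(8a))$. Every finite-dimensional normed space embeds almost isometrically in some $\ell_\infty^m$. We may thus regard $\R^n$ as a subspace of $X$ with $\|x\|_T\le\|x\|\le2\|x\|_T$. Take $C=K$. Then $N_1(C)\ge N(K,T)$.

The restrictions to $\R^n$ of the functionals in $B^*$ lie in $2T^\circ$. So there are $p_1,\dots,p_M\in B^*$ such that each $p\in B^*$ is within $1/(2a)$ of some $p_m$, uniformly on $C$. Every $\rho\in\mathcal F$ equals $\sup_{p\in B^*}\{p+\min_C(\rho-p)\}$. It is therefore within $1/a$ of $\max_m\{p_m+\min_C(\rho-p_m)\}$, and $\Pieces(1/a)\le M$.
\end{proof}

\end{document}
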